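\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,times}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{model}{The General Spline Model}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Pointwise Convergence\\ for General Smoothing Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Thorpe and Johansen states that every bounded linear functional of a general smoothing spline converges in probability to its true value when the regularization coefficient is $\lambda_n=n^{-p}$ with $0<p\leq\frac12$.
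We give a short and elementary proof, in which the inverse of the normal operator is applied to the functional instead of the data.
No bound on the estimators is needed, and neither $\Gamma$-convergence nor spectral theory is used.
The proof requires fewer assumptions and covers the larger range $0<p\leq 1$, which is sharp under those assumptions.
For $p\leq\frac12$ it also gives convergence in norm.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\mu^\dagger$ be an unknown element of a Hilbert space $\cH$, observed through
\begin{equation}\label{eq:data}
y_i=L_i\mu^\dagger+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the $L_i\in\cH^*$ are random functionals and the $\epsilon_i$ are noise.
Suppose that $\cH=\cH_0\oplus\cH_1$ with $\cH_0$ finite dimensional, and let $\chi_1$ be the orthogonal projection onto $\cH_1$.
The general smoothing spline \cite{KW,Wahba} is the minimizer $\mu^n$ of
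\begin{equation}\label{eq:fn}
f_n(\mu)=\frac1n\sum_{i=1}^n(y_i-L_i\mu)^2+\lambda_n\|\chi_1\mu\|^2.
\end{equation}
The classical, or special, spline is obtained when $\cH$ is a Sobolev space, $\cH_0$ is a space of polynomials and the $L_i$ are point evaluations.

The main theorem of Thorpe and Johansen \cite[Theorem 3.1]{TJ} states that $F(\mu^n)\to F(\mu^\dagger)$ in probability for every $F\in\cH^*$, provided that $\lambda_n=n^{-p}$ with $0<p\leq\frac12$.
Their argument is the only one we know of in this generality, and it has three stages.
The $\Gamma$-limit of $f_n$ is identified using a Fatou lemma for weakly converging measures.
This limit is shown to have a unique minimizer by computing its G\^ateaux derivatives.
Finally $\|\mu^n\|$ is bounded in probability, by a spectral decomposition together with a separate estimate in $\cH_0$.
The restriction $p\leq\frac12$ enters at the last stage.

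The proof in this paper needs none of these stages.
Let $G_n$ be the operator in the normal equation for \eqref{eq:fn}, write $F=(\xi,\cdot)$, and set
\[ h_n=\lambda_nG_n^{-1}\xi. \]
The vector $h_n$ does not involve the noise, and it controls both the bias and the variance of $F(\mu^n)$.
A one-line identity shows that $h_n\to0$, and the theorem follows.

The ingredients have precedents in two bodies of work.
The first concerns convergence in norm.
Approximation of the empirical operator $\frac1n\sum_iL_i^*L_i$ by a limiting operator is used for splines by Cox \cite{Cox} and by Nychka and Cox \cite{NC}.
For random designs the difference is estimated in the Hilbert--Schmidt norm by De Vito et al.\ \cite{DV} and by Smale and Zhou \cite{SZ}.
The last two papers penalize the whole norm and compare the estimator with a regularized population solution.
The basic bound of that method in $\cH$ is of order $1/(\lambda_n\sqrt n)$, which does not tend to zero at $p=\frac12$.
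From deterministic theory we borrow the usual compactness proof of Poincar\'e's inequality, and the device of checking convergence of bounded resolvents on a dense range, familiar from regularization \cite{EHN} and from Abelian ergodic theorems \cite[Chapter VIII]{Yosida}.

The second body of work concerns linear functionals, and within it the paper of Tuo and Zou \cite{TZ} is closest to ours.
For kernel ridge regression, where $\cH_0=\{0\}$, their Lemma 1 expresses the bias and variance of a functional through the residual of a noiseless regression problem.
That residual is $h_n$, and the equality in \eqref{eq:mse} below is the counterpart of their formulas.
They obtain rates and identify $\lambda_n\asymp n^{-1}$ as the natural scaling for functionals, assuming that $\cH$ is a Sobolev space, that $F$ has additional regularity and that the design satisfies a sampling inequality.
Our observation is that, for consistency, the dense range argument replaces all three assumptions and also accommodates the unpenalized space $\cH_0$.
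No result from these papers is assumed below.

An advantage of avoiding a bound on $\|\mu^n\|$ is that the argument continues to work for $\frac12<p\leq1$, where $\E\|\mu^n\|^2$ may diverge.
The exponent $\frac12$ of \cite{TJ} is thus critical for the norm of the estimator, whereas the critical exponent for individual functionals is $1$.

Section~\ref{sec:prelim} sets out the model and solves the normal equation.
Section~\ref{sec:cons} states the results, and the proof of the main theorem is completed in Section~\ref{sec:proof}.
The rest of that section treats convergence in norm and sharpness, neither of which is needed for the main theorem.
Section~\ref{sec:special} specializes to Sobolev spaces.

\section{Preliminary Material}\label{sec:prelim}

\subsection{Notation}

The inner product of $\cH$ is $(\cdot,\cdot)$, and $\|\cdot\|$ denotes both the associated norm and the operator norm.
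For bounded self-adjoint operators, $S\geq T$ means that $(Sh,h)\geq(Th,h)$ for all $h\in\cH$.
Recall that if $S\geq c\,\Id$ with $c>0$, then $S$ has a self-adjoint inverse of norm at most $1/c$.
The indicator of an event $A$ is $\ind_A$.

\subsection{The Spline Framework}

\begin{model}
Let $L_t=(\eta_t,\cdot)$, for $t\in\cI\subset\mathbb{R}^d$, be bounded linear functionals on $\cH$ such that $t\mapsto L_t\mu$ is measurable for each $\mu$.
The data are given by \eqref{eq:data} with $L_i=L_{t_i}$ for random indices $t_i$.
The $\epsilon_i$ are iid with mean zero and variance $\sigma^2<\infty$, and are independent of the sequence $(t_i)$.
We write $\eta_i=\eta_{t_i}$ and $\cG_n=\sigma(t_1,\dots,t_n)$.
\end{model}

\noindent\textbf{Assumptions:}
\begin{enumerate}[label=(A\arabic*)]
\item\label{a:space} $\cH$ is a real separable Hilbert space and $\cH=\cH_0\oplus\cH_1$ is an orthogonal decomposition, with projections $\chi_0,\chi_1$, such that $\dim\cH_0=m<\infty$ and $\dim\cH_1=\infty$.
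\item\label{a:iid} The $t_i$ are iid with law $\phi_T$.
\item\label{a:bound} For some $\alpha>0$ we have $\|\eta_t\|\leq\alpha$ for $\phi_T$-almost every $t$.
\item\label{a:inj} If $\int_\cI(L_t\nu)^2\,\phi_T(\mathrm{d}t)=0$ then $\nu=0$.
\end{enumerate}

Define the operators $U_n$, $U$ and $G_n$ on $\cH$ by
\[
(U_n\mu,\nu)=\frac1n\sum_{i=1}^n(L_i\mu)(L_i\nu),\qquad
(U\mu,\nu)=\E\big[(L_1\mu)(L_1\nu)\big],\qquad
G_n=U_n+\lambda_n\chi_1.
\]
They are bounded, self-adjoint and positive semi-definite.
The first lemma is an instance of the strong law of large numbers, and we include its standard proof for completeness.

\begin{lemma}\label{lem:lln}
Under \ref{a:space}--\ref{a:bound}, $\|U_n-U\|\to0$ almost surely.
\end{lemma}

\begin{proof}
For an orthonormal basis $(\psi_j)$ of $\cH$,
\[
\E\|U_n-U\|^2\leq\sum_{j,l}\E\big((U_n-U)\psi_j,\psi_l\big)^2
\leq\frac1n\sum_{j,l}\E\big[(L_1\psi_j)^2(L_1\psi_l)^2\big]\leq\frac{\alpha^4}{n}.
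\]
This is summable along the squares, so $\|U_{k^2}-U\|\to0$ almost surely.
For $k^2\leq n<(k+1)^2$ we have $\|U_n-U_{k^2}\|\leq2\alpha^2(n-k^2)/n\leq4\alpha^2/k$.
\end{proof}

The second lemma shows that the estimator is well defined and gives a formula for its error.

\begin{lemma}\label{lem:min}
Assume \ref{a:space}--\ref{a:inj} and $0<\lambda_n\leq1$.
There is a constant $c>0$, independent of $n$, such that on the event $A_n=\{\|U_n-U\|\leq c\}$ we have $G_n\geq c\lambda_n\Id$, the minimizer $\mu^n$ of \eqref{eq:fn} exists and is unique, and
\begin{equation}\label{eq:normal}
G_n(\mu^n-\mu^\dagger)=\frac1n\sum_{i=1}^n\epsilon_i\eta_i-\lambda_n\chi_1\mu^\dagger.
\end{equation}
\end{lemma}

\begin{proof}
There is $c>0$ with $U+\chi_1\geq2c\,\Id$.
Otherwise there would be unit vectors $\nu_k$ with $(U\nu_k,\nu_k)\to0$ and $\chi_1\nu_k\to0$.
As $\cH_0$ is finite dimensional, a subsequence would converge to a unit vector $\nu$ with $(U\nu,\nu)=0$, contrary to \ref{a:inj}.
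Hence $G_n\geq\lambda_n(U_n+\chi_1)\geq c\lambda_n\Id$ on $A_n$.

On this event put $\mu^n=G_n^{-1}\big(\frac1n\sum_iy_i\eta_i\big)$.
Expanding the squares gives $f_n(\mu^n+\nu)=f_n(\mu^n)+(G_n\nu,\nu)$, so $\mu^n$ is the unique minimizer.
Substituting \eqref{eq:data} gives \eqref{eq:normal}.
\end{proof}

By Lemma~\ref{lem:lln}, almost surely $A_n$ occurs for all large $n$; in particular $\PP(A_n)\to1$.
How a minimizer is selected outside $A_n$ is therefore immaterial for convergence in probability.

\section{Consistency}\label{sec:cons}

One more condition is required, on the deterministic sequence $\lambda_n$.

\medskip
\noindent\textbf{Assumption:}
\begin{enumerate}[label=(A\arabic*),start=5]
\item\label{a:scale} We have $0<\lambda_n\leq1$, $\lambda_n\to0$ and $\inf_nn\lambda_n>0$.
\end{enumerate}
For $\lambda_n=n^{-p}$ this says that $0<p\leq1$.

\begin{theorem}\label{thm:main}
Under \ref{a:space}--\ref{a:scale}, for every $\mu^\dagger\in\cH$, $F\in\cH^*$ and $\varepsilon>0$,
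\[ \lim_{n\to\infty}\PP\big(|F(\mu^n)-F(\mu^\dagger)|\geq\varepsilon\big)=0. \]
\end{theorem}

\begin{remark}
This contains \cite[Theorem 3.1]{TJ}.
Conditions \ref{a:space}--\ref{a:inj} are Assumptions 1, 2, 4 and 6 of that paper, and \ref{a:scale} is weaker than its Assumption 5.
Its Assumption 3 (on the support of $\phi_T$ and the restrictions of the $L_t$ to $\cH_0$) and Assumption 7 (continuity of $t\mapsto L_t$) are not needed.
\end{remark}

In the range $p\leq\frac12$ considered in \cite{TJ}, endpoint included, the proof also gives convergence uniformly over $\|F\|\leq1$.

\begin{corollary}\label{cor:norm}
If \ref{a:space}--\ref{a:scale} hold and $\inf_nn\lambda_n^2>0$, then $\|\mu^n-\mu^\dagger\|\to0$ in probability.
\end{corollary}

The last result describes what can happen beyond the two exponents.
Part (i) recovers \cite[Theorem 3.3]{TJ}, and part (ii) shows that the range of $p$ in Theorem~\ref{thm:main} cannot be enlarged.

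\begin{theorem}\label{thm:sharp}
Assume \ref{a:space}, and let $\alpha,\sigma>0$, $\mu^\dagger\in\cH$ and $\lambda_n=n^{-p}$.
\begin{enumerate}[label=(\roman*)]
\item If $p>\frac12$, there are $(L_t)_{t\in\cI}$ and $\phi_T$ satisfying \ref{a:iid}--\ref{a:inj} for which $\E\|\mu^n\|^2\to\infty$.
\item If $p>1$ and the noise is Gaussian, there are $(L_t)_{t\in\cI}$ and $\phi_T$ satisfying \ref{a:iid}--\ref{a:inj}, and $F\in\cH^*$, for which $F(\mu^n)$ does not converge in probability to $F(\mu^\dagger)$.
\end{enumerate}
\end{theorem}

\subsection{Convergence of Functionals -- Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $R_n=\lambda_nG_n^{-1}$ on $A_n$ and $R_n=0$ elsewhere.
Then $R_n$ is self-adjoint, depends only on $t_1,\dots,t_n$, and satisfies $\|R_n\|\leq1/c$.
Equation \eqref{eq:normal} becomes
\begin{equation}\label{eq:error}
\ind_{A_n}(\mu^n-\mu^\dagger)=\frac{1}{n\lambda_n}\sum_{i=1}^n\epsilon_iR_n\eta_i-R_n\chi_1\mu^\dagger.
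\end{equation}

Fix a realization for which $\|U_n-U\|\to0$, so that also $\|G_n-U\|\to0$.
For all large $n$ and all $\xi,g\in\cH$,
\[ R_n\xi=\lambda_ng+R_n(\xi-G_ng), \]
and hence $\limsup_n\|R_n\xi\|\leq\|\xi-Ug\|/c$.
The range of $U$ is dense, because its orthogonal complement is $\ker U$, which is trivial by \ref{a:inj}.
Taking the infimum over $g$ shows that, almost surely,
\begin{equation}\label{eq:strong}
R_n\xi\to0\quad\text{for every }\xi\in\cH.
\end{equation}

Now write $F=(\xi,\cdot)$ and $h_n=R_n\xi$, and note that $(U_nh_n,h_n)\leq(G_nh_n,h_n)=\lambda_n(\xi,h_n)$.
Take the inner product of \eqref{eq:error} with $\xi$.
Given $\cG_n$ the $\epsilon_i$ are centered and uncorrelated, so
\begin{equation}\label{eq:mse}
\begin{aligned}
\E\big[\ind_{A_n}|F(\mu^n)-F(\mu^\dagger)|^2\big]
&=\frac{\sigma^2}{n\lambda_n^2}\,\E\big[(U_nh_n,h_n)\big]+\E\big[(\chi_1\mu^\dagger,h_n)^2\big]\\
&\leq\frac{\sigma^2}{n\lambda_n}\,\|\xi\|\,\E\|h_n\|+\|\mu^\dagger\|^2\,\E\|h_n\|^2.
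\end{aligned}
\end{equation}
Here $1/(n\lambda_n)$ is bounded, $\|h_n\|\leq\|\xi\|/c$, and $h_n\to0$ almost surely.
The right-hand side therefore tends to zero by bounded convergence.
Since $\PP(A_n)\to1$, Chebyshev's inequality completes the proof.\qed

\subsection{Convergence in Norm -- Proof of Corollary~\ref{cor:norm}}

The operator $R_n$ is a symmetric function of $t_1,\dots,t_n$, so $\E\|R_n\eta_i\|^2$ is the same for all $i\leq n$.
Thus \eqref{eq:error} gives
\[
\E\big[\ind_{A_n}\|\mu^n-\mu^\dagger\|^2\big]=\frac{\sigma^2}{n\lambda_n^2}\,\E\|R_n\eta_1\|^2+\E\|R_n\chi_1\mu^\dagger\|^2.
\]
The null set in \eqref{eq:strong} does not depend on $\xi$, so \eqref{eq:strong} applies to the random vector $\eta_1$ as well as to $\chi_1\mu^\dagger$.
Both expectations on the right tend to zero by bounded convergence, and we conclude as before.\qed

\subsection{Sharpness of the Exponents -- Proof of Theorem~\ref{thm:sharp}}

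Let $(\psi_j)_{j\geq1}$ be an orthonormal basis of $\cH$ whose first $m$ elements span $\cH_0$.
Take $\cI=\{1,2,\dots\}$, give the index $j$ probability $\pi_j>0$, and associate with it the functional $a_j(\psi_j,\cdot)$, where $0<a_j\leq\alpha$.
Then \ref{a:iid}--\ref{a:inj} hold.
Let $N_j$ be the number of $i\leq n$ with $t_i=j$.
The minimization of \eqref{eq:fn} separates over coordinates, and for $j>m$ every minimizer satisfies
\[
(\mu^n,\psi_j)=\frac{a_j}{a_j^2N_j+n\lambda_n}\sum_{i\leq n:\,t_i=j}y_i.
\]
Given $\cG_n$ these coordinates are independent, with variances $v_j=\sigma^2a_j^2N_j/(a_j^2N_j+n\lambda_n)^2$.

(i) Put $q=\min\{p,1\}$ and choose $0<s<2-1/q$.
Take $a_j=\alpha$ and $\pi_j=j^{-s}-(j+1)^{-s}$, so that $\pi_j\leq1/j$.
By symmetry in the $t_i$ and Jensen's inequality,
\[
\E v_j=\sigma^2\alpha^2n\pi_j\,\E\big[(\alpha^2N_j+n\lambda_n)^{-2}\,\big|\,t_1=j\big]
\geq\frac{\sigma^2\alpha^2n\pi_j}{\big(\alpha^2(1+n\pi_j)+n\lambda_n\big)^2}.
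\]
For $j\geq n^q$, each of $1$, $n\pi_j$ and $n\lambda_n$ is at most $n^{1-q}$.
Once $n^q>m$ we therefore have
\[
\E\|\mu^n\|^2\geq\sum_{j\geq n^q}\E v_j\geq\frac{\sigma^2\alpha^2}{(2\alpha^2+1)^2}\,n^{2q-1}\lceil n^q\rceil^{-s},
\]
which diverges because $2q-1-qs>0$.

(ii) Take $\pi_j=2^{-j}$, $a_j=\alpha2^{-j(p-1)/2}$ and $F=\sum_{j>m}a_j(\psi_j,\cdot)$, which is bounded because $p>1$.
Consider $n=2^j$ with $j>m$, so that $n\lambda_n=a_j^2/\alpha^2$.
The event $\{N_j=1\}$ has probability $(1-1/n)^{n-1}\geq e^{-1}$.
On this event the conditional law of $F(\mu^n)$ given $\cG_n$ is Gaussian with variance at least $a_j^2v_j=\tau^2$, where $\tau=\sigma/(1+\alpha^{-2})$.
Whatever the conditional mean, it follows that
\[ \PP\big(|F(\mu^n)-F(\mu^\dagger)|\geq\tau\big)\geq e^{-1}\,\PP(Z\geq1)>0 \]
for all these $n$, where $Z$ is standard normal.\qed

\section{Application to the Special Spline Model}\label{sec:special}

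Let $m\geq1$, $\cI=[0,1]$ and $L_t\mu=\mu(t)$, and equip $\cH=H^m([0,1])$ with the inner product
\[ (\mu,\nu)=\sum_{k=0}^{m-1}\nabla^k\mu(0)\nabla^k\nu(0)+\int_0^1\nabla^m\mu(u)\nabla^m\nu(u)\,\mathrm{d}u. \]
If $\cH_0$ is the space of polynomials of degree less than $m$, then \ref{a:space} holds and $\|\chi_1\mu\|=\|\nabla^m\mu\|_{L^2}$.
Repeated integration from $0$ gives, for $0\leq k<m$,
\[ \sup_{t\in[0,1]}|\nabla^k\mu(t)|\leq\sum_{l=k}^{m-1}|\nabla^l\mu(0)|+\|\nabla^m\mu\|_{L^2}\leq\sqrt{m+1}\,\|\mu\|. \]
Hence \ref{a:bound} holds, and evaluation of each of these derivatives at a point belongs to $\cH^*$.
Suppose that the $t_i$ are iid and that the support of $\phi_T$ is $[0,1]$.
A continuous function that vanishes $\phi_T$-almost everywhere is then zero, which is \ref{a:inj}.

With $\lambda_n=n^{-p}$ and $0<p\leq1$, Theorem~\ref{thm:main} shows that $\nabla^k\mu^n(t)\to\nabla^k\mu^\dagger(t)$ in probability for every $t\in[0,1]$ and $0\leq k<m$.
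For $0<p\leq\frac12$, Corollary~\ref{cor:norm} shows that $\mu^n\to\mu^\dagger$ in probability in the norm of $H^m$.

\begin{thebibliography}{10}

\bibitem{Cox}
D.~D. Cox.
Approximation of method of regularization estimators.
\emph{Annals of Statistics}, 16:694--712, 1988.

\bibitem{DV}
E.~De Vito, L.~Rosasco, A.~Caponnetto, U.~De Giovannini and F.~Odone.
Learning from examples as an inverse problem.
\emph{Journal of Machine Learning Research}, 6:883--904, 2005.

\bibitem{EHN}
H.~W. Engl, M.~Hanke and A.~Neubauer.
\emph{Regularization of Inverse Problems}.
Kluwer, 1996.

\bibitem{KW}
G.~Kimeldorf and G.~Wahba.
Some results on Tchebycheffian spline functions.
\emph{Journal of Mathematical Analysis and Applications}, 33:82--95, 1971.

\bibitem{NC}
D.~W. Nychka and D.~D. Cox.
Convergence rates for regularized solutions of integral equations from discrete noisy data.
\emph{Annals of Statistics}, 17:556--572, 1989.

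\bibitem{SZ}
S.~Smale and D.-X. Zhou.
Learning theory estimates via integral operators and their approximations.
\emph{Constructive Approximation}, 26:153--172, 2007.

\bibitem{TJ}
M.~Thorpe and A.~M. Johansen.
Pointwise convergence in probability of general smoothing splines.
arXiv:1506.08450, 2015. Numbering refers to the version of March 2017.

\bibitem{TZ}
R.~Tuo and L.~Zou.
Asymptotic theory for linear functionals of kernel ridge regression.
arXiv:2403.04248, 2024.

\bibitem{Wahba}
G.~Wahba.
\emph{Spline Models for Observational Data}.
SIAM, 1990.

\bibitem{Yosida}
K.~Yosida.
\emph{Functional Analysis}.
Springer, sixth edition, 1980.

\end{thebibliography}

\end{document}
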